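# A nonlinear spatial frequency approach to optimal control of the finite-extent Burgers equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the infinite-horizon quadratic regulator problem for the viscous Burgers equation on a finite interval. The control is unconstrained and is added to the flux on the whole interval. The Dirichlet data are arbitrary constants, and the initial state is any square-integrable function. We show that the value function is given by the least energy of a static chain of strings joined by exponential (Toda) springs. The optimal feedback is the force in the first spring. Cutting the chain at an even depth gives globally stabilizing controllers whose excess cost decays geometrically with the depth. We then prove that the optimal closed loop is exactly linearizable. Except at one value of the difference between the boundary data, where a heat equation takes its place, the regulator of the linearized problem generates every optimal trajectory through block Hankel determinants. For zero boundary data, the entries are explicit Fourier series whose coefficients follow from one static minimization. This case also yields elementary optimal trajectories of arbitrarily large amplitude, and it solves a quadratic mean field game with linear local coupling.

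## I. Introduction

Spatial frequency methods give closed-form optimal controllers for a number of linear partial differential equations (PDEs). Without boundaries, the Fourier transform reduces the linear quadratic regulator (LQR) to one Riccati equation per frequency [1]. Some problems on an interval can be embedded in that setting [2]. Li, Fokas, and Savla [3] use the unified transform [4] to accommodate nonzero boundary data, and they obtain integral, series, and feedback forms for the reaction-diffusion equation. They recall that this transform also applies to certain nonlinear PDEs, and they name freeway traffic among the intended applications. This raises a question: can the optimal regulator of a *nonlinear* PDE on an interval be decoupled by a nonlinear spatial transform?

The Burgers equation is the standard test case for nonlinear PDE control. Feedback laws for it have been designed by linearization [5], by solving reduced Hamilton–Jacobi–Bellman (HJB) equations [6], and by power series [7]. Global turnpike estimates were recently proved for localized controls [8]. These works do not give the exact feedback. The Hopf–Cole transformation does not give it either, because it makes the control bilinear and the cost nonquadratic.

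Exact results are known for related problems. The optimality system for minimum-effort steering of the Kardar–Parisi–Zhang (KPZ) equation is an integrable Schrödinger system in imaginary time [9]. Krajenbrink and Le Doussal [10] and, rigorously, Tsai [11] express its minimizers on the line through Fredholm determinants. Those formulas contain the scattering data of the unknown minimizer, which are identified for special initial conditions. The same system governs quadratic mean field games [12]. Its Lax pair was developed in that context in [13], without a solution of the forward-backward problem. On an interval, Bertini et al. [14] give a static variational formula for the least effort needed to steer the Burgers equation away from equilibrium, with a state-dependent control weight and no state cost. To our knowledge, the regulator problem has not been solved exactly.

We answer the question above for the Burgers equation with fully distributed flux control, constant boundary data, and an infinite horizon. First, we interpret the linear gain as the response of a chain of strings joined by linear springs. Second, we show that exponential springs turn this chain into an exact global solution of the nonlinear HJB equation. For some boundary data half of the springs are repulsive, and Onofri's sharp inequality is just strong enough to control them. Third, we apply a scattering transformation along the chain. It is computed from the present state alone, and it carries the nonlinear optimal closed loop to a linear one.

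Several ingredients are borrowed. The link between the Toda lattice and the nonlinear Schrödinger system is classical [15]. Exponentially coupled layers occur in the KPZ line ensemble [16] and in stationary measures of the open KPZ equation [17]. The triangular factorization in Section V is a form of the Marchenko method [18]. What is new is the identification of the chain with the value function, and the global linearization of the regulator.

Section II states the problem, and Section III treats its linearization as a motivating example. Section IV derives the optimal feedback. Section V proves the determinant representation, and Section VI makes it explicit for zero boundary data. Section VII concludes.

We write $L^2$ and $H^s$ for spaces of functions on $(0,L)$, and $\|\cdot\|$ for the $L^2$ norm. Integrals without limits are over $(0,L)$. A prime denotes $\partial_x$, and $\mathbf i=\sqrt{-1}$. A bar marks a steady quantity, never a complex conjugate. Infinite matrices are indexed from $0$, the transpose $X^\top$ involves no conjugation, and $X_{\ge n}=(X_{ij})_{i,j\ge n}$.

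## II. Problem formulation

Fix $L>0$, $\mu>0$, and $g,h\in\mathbb R$. Consider the real equation

$$v_t=v_{xx}+(v^2+u)_x,\qquad v(0,t)=g,\quad v(L,t)=h. \tag{1}$$

We work with the potential $\phi$, where $v=\phi_x$. The control then becomes an additive forcing term:

$$\phi_t=\phi_{xx}+\phi_x^2+u,\qquad \phi_x(0,t)=g,\quad \phi_x(L,t)=h. \tag{2}$$

The initial state $\phi(\cdot,0)\in H^1$ is given. A pair $(\phi,u)$ is *admissible* if it satisfies (2) and $\phi\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$ for all $T$. In that case $\phi\in C([0,T];H^1)$ and $u\in L^2(0,T;L^2)$. The running cost is

$$R=\int\left(u^2+4\mu^2v^2\right)dx. \tag{3}$$

Other positive viscosities and weights, and other nonzero coefficients of $v^2$ in (1), reduce to this form by scaling.

**Example 1.** With $\rho=v+\frac12$, equation (1) is the viscous traffic model with flux $\rho(1-\rho)-\rho_x-u$ and prescribed end densities. The state cost measures the loss of capacity $\frac14-\rho(1-\rho)=v^2$. No bounds are imposed on $\rho$ or $u$.

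Nonzero boundary data incur a permanent cost, so we measure $R$ against a steady regime. Let $Q$ minimize

$$\int (Q'^2+Q^4)\,dx+gQ(0)^2-hQ(L)^2\quad\text{over } Q\in H^1,\ \|Q\|^2=\mu^2L .$$

The direct method gives a nonnegative minimizer. It satisfies $Q''=2Q^3+\text{const}\cdot Q$, with $Q'(0)=gQ(0)$ and $Q'(L)=hQ(L)$. Any zero would be a double zero, so $Q>0$. Define

$$\bar v=Q'/Q,\qquad \bar r=Q^2,\qquad \bar u=2(\mu^2-\bar r).$$

Then, for some constant $\sigma$,

$$\bar v'+\bar v^2+\bar u=\sigma . \tag{4}$$

Thus $\bar\phi=\log Q+\sigma t$ solves (2) with control $\bar u$. Let $\bar R$ be its running cost. Our goal is to minimize, over admissible pairs,

$$J=\limsup_{T\to\infty}\int_0^T(R-\bar R)\,dt. \tag{5}$$

**Remark 1.** If $g=h=0$, then $Q=\mu$ and $\bar v=\bar u=\bar R=0$. In this case (5) is the usual objective $\int_0^\infty R\,dt$.

## III. Motivating example: the linearized equation

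Take $g=h=0$ and drop $\phi_x^2$ from (2). For the cosine mode of frequency $k>0$, the scalar Riccati equation gives $\hat u=-\hat p(k)\hat\phi$, where $\hat p=\omega-k^2$ and $\omega=\sqrt{k^4+4\mu^2k^2}$. Square roots of this kind produce the branch cuts in [3]. Here the root is removed by the substitution

$$k=\mu(z^{-1}-z),\quad 0<z<1,\qquad \omega=\mu^2(z^{-2}-z^2),\qquad \hat p=2\mu^2(1-z^2). \tag{6}$$

The functions $\phi_n$ with coefficients $z^{2n}\hat\phi$ satisfy

$$\phi_n''=\mu^2(\phi_n-\phi_{n+1})-\mu^2(\phi_{n-1}-\phi_n),\quad n\ge1,\qquad u=-2\mu^2(\phi_0-\phi_1). \tag{7}$$

These are the equilibrium equations of a chain of strings joined by linear springs. String $0$ is held at the present state, and the control is proportional to the force in the first spring. This description does not use superposition. We will show that it survives in the nonlinear problem when the force law $s$ is replaced by $e^s-1$.

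## IV. Optimal control in feedback form

### A. The Toda chain

Set $\bar v_n=(-1)^n\bar v$. Set $\bar r_n=\bar r$ for even $n$ and $\bar r_n=\bar r-\bar v'$ for odd $n$. Differentiating (4) gives

$$\bar r_n'=2\bar v_n\bar r_n,\qquad \bar v_n'=\bar r_n-\bar r_{n-1}. \tag{8}$$

Hence $\bar r_n=M_np_n$, where $p_n$ is the probability density proportional to $Q^{2(-1)^n}$. The masses are $M_n=\mu^2L$ for even $n$ and $M_n=\mu^2L-(h-g)$ for odd $n$. The odd masses can have either sign or vanish.

A *chain* is a real sequence $(v_n,r_n)_{n\ge0}$, with $v_0\in L^2$ and all other members in $H^1$, such that $\sum\|v_n-\bar v_n\|^2<\infty$ and

$$\begin{aligned}
&r_n'=r_n(v_n-v_{n+1}),&&\textstyle\int r_n=M_n,&& n\ge0,\\
&v_n'=r_n-r_{n-1},&& v_n=\bar v_n\ \text{ at } x=0,L,&& n\ge1.
\end{aligned} \tag{9}$$

These are Toda equations in which $x$ plays the role of imaginary time. By (8), $(\bar v_n,\bar r_n)$ is a chain. We write $y_n=v_n-\bar v_n$ and $\tilde r_n=r_n-\bar r_n$.

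For a probability density $p$ and a function $y\in L^2$ with any primitive $s$, let

$$\Lambda_p(y)=\log\int e^sp\,dx-\int sp\,dx .$$

The derivatives of $\Lambda_p$ of order at least two are cumulants of bounded functions. Consequently $\Lambda_p$ is smooth on $L^2$, each of these derivatives is bounded, and $0\le\Lambda_p(y)\le L\|y\|^2$. It is also weakly sequentially continuous. The energy

$$\mathcal E(y_0,y_1,\dots)=\frac12\sum_{n\ge1}\|y_n\|^2+\sum_{n\ge0}M_n\Lambda_{p_n}(y_n-y_{n+1}) \tag{10}$$

is therefore smooth on $\ell^2(L^2)$. The next lemma controls its negative terms when $M_1<0$.

**Lemma 1.** Let $f\in C^2[0,L]$ be positive, with $\int f=M$. Suppose that $(1-\theta)(\log f)''\le-2f$ for some $\theta\in(0,1)$. Then $M\Lambda_{f/M}(y)\le\frac{1-\theta}{4}\|y\|^2$ for all $y\in L^2$.

*Proof.* Use the coordinate $\zeta=M^{-1}\int_0^xf\in[0,1]$. Then $f_{\zeta\zeta}=M^2(\log f)''/f\le-2M^2/(1-\theta)$. Since $f>0$ at both ends, $f\ge M^2\zeta(1-\zeta)/(1-\theta)$. For $s'=y$, Onofri's inequality (Lemma 5 in the Appendix) gives

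$$\|y\|^2=\int_0^1\frac fM\,s_\zeta^2\,d\zeta\ge\frac M{1-\theta}\int_0^1\zeta(1-\zeta)s_\zeta^2\,d\zeta\ge\frac{4M}{1-\theta}\Lambda_{f/M}(y).\qquad\blacksquare$$

**Proposition 1.** For every $v\in L^2$ there is exactly one chain with $v_0=v$. It is the unique minimizer of $\mathcal E$ over $(y_n)_{n\ge1}$ with $y_0=v-\bar v$. It depends smoothly on $v$, and its derivative in a direction $\dot v_0$ is the only solution of the linearization of (9) with $\sum\|\dot v_n\|^2<\infty$. There are $C$ and $\vartheta<1$, depending only on $\mu,L,g,h$, such that

$$\|y_n\|\le C\vartheta^n\|y_0\|. \tag{11}$$

*Proof.* Given $(y_n)$, the first line of (9) has the unique solution

$$r_n=M_n\hat p_n,\qquad \hat p_n=\frac{e^{s_n}p_n}{\int e^{s_n}p_n},\qquad s_n'=y_n-y_{n+1}. \tag{12}$$

If $s_n$ is varied in the direction $s$, the derivative of the $n$th spring term in (10) is $\int\tilde r_ns$. Since $\int\tilde r_n=0$, stationarity in $y_n$ means that $y_n(x)=\int_0^x(\tilde r_n-\tilde r_{n-1})$. Chains are thus exactly the critical points.

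At a chain $y$, for a perturbation $\eta$ with $\eta_0=0$, the linear terms cancel and

$$\mathcal E(y+\eta)-\mathcal E(y)=\frac12\sum_{n\ge1}\|\eta_n\|^2+\sum_{n\ge0}M_n\Lambda_{\hat p_n}(\eta_n-\eta_{n+1}).$$

We claim that there is $\theta>0$, depending on the chain, such that for all odd $n$

$$\tfrac12\|\eta_n\|^2+\tfrac12\|\eta_{n+1}\|^2+M_1\Lambda_{\hat p_n}(\eta_n-\eta_{n+1})\ge\tfrac\theta2\left(\|\eta_n\|^2+\|\eta_{n+1}\|^2\right). \tag{13}$$

This is clear if $M_1\ge0$. If $M_1<0$, put $f=-r_n>0$. By (9),

$$(\log f)''=-2f-r_{n-1}-r_{n+1},\qquad r_{n\pm1}>0.$$

By (12), $\tilde r_n\to0$ uniformly. So Lemma 1 applies with one $\theta$ for all odd $n$, and it gives (13).

The even spring terms are nonnegative, so $\mathcal E(y+\eta)-\mathcal E(y)\ge\frac\theta2\sum\|\eta_n\|^2$. Every chain is therefore the unique minimizer for its $v_0$, and the Hessian there is coercive. The implicit function theorem gives the assertions about smoothness and derivatives.

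For existence, apply (13) to the steady chain, with constant $\bar\theta$. It shows that $\mathcal E$ is a sum of nonnegative, weakly lower semicontinuous blocks, and that $\mathcal E\ge\frac{\bar\theta}2\sum_{n\ge1}\|y_n\|^2$. Hence a minimizer exists.

Finally, for even $n$ the tail of a chain starting at $n$ is again a chain. Comparison with $(y_n,0,0,\dots)$ gives $\frac{\bar\theta}2\sum_{j>n}\|y_j\|^2\le M_0L\|y_n\|^2$. Put $T_n=\sum_{j\ge n}\|y_j\|^2$ and $K=2M_0L/\bar\theta$. Then $T_0\le(1+K)\|y_0\|^2$ and $T_{n+2}\le K(T_n-T_{n+2})$, which implies (11). ∎

We denote the minimum by $E(v)$ and the first spring force by $r_0[v]$. By (9), (11), and (12), the functions $y_n$, $\tilde r_n$ and their first derivatives tend to zero geometrically. The convergence is uniform in $x$ and for $v$ in bounded sets.

### B. Solution of the HJB equation

**Theorem 1.** For all $\mu,L>0$, $g,h\in\mathbb R$, and $\phi(\cdot,0)\in H^1$, the objective (5) has a unique admissible minimizer. It is generated by the feedback

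$$u^*=2\left(\mu^2-r_0[v]\right), \tag{14}$$

under which $v(t)\to\bar v$ in $L^2$. The optimal cost is

$$J^*=4E(v(0))+4\int(\bar r-\mu^2)(\phi-\bar\phi)(x,0)\,dx. \tag{15}$$

*Proof.* For an admissible pair, put $\delta=\phi-\bar\phi$ and $\tilde u=u-\bar u$. At each time, attach to $v$ its chain. Then $y_0=\delta'$ vanishes at both ends for almost every $t$, and

$$\delta_t=y_0'+2\bar vy_0+y_0^2+\tilde u. \tag{16}$$

*1) Reduction to a positive cost.* Let $S=4\int(\bar r-\mu^2)\delta$. Since $\bar r-\mu^2$ has mean zero, $|S|\le C\|y_0\|$. Using (16) and $\bar r(y_0'+2\bar vy_0)=(\bar ry_0)'$, we find

$$R-\bar R+\frac{dS}{dt}=\tilde R:=\|\tilde u\|^2+4\int\bar ry_0^2 . \tag{17}$$

Multiplying (16) by $-y_0'$ and using $\int y_0^2y_0'=0$ gives

$$\frac d{dt}\|y_0\|^2+\|y_0'\|^2\le C\tilde R. \tag{18}$$

In particular, if $\tilde R$ is integrable on $(0,\infty)$, then $\|y_0(t)\|\to0$.

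*2) A telescoping identity.* By (8) and (9),

$$\tilde r_n'=2\bar v_n\tilde r_n+r_n(y_n-y_{n+1}). \tag{19}$$

Define $H_n=\int(r_ny_ny_{n+1}-\tilde r_n^2)$. For $n\ge1$, integration by parts and (19) give

$$\begin{aligned}
\|\tilde r_n\|^2-\|\tilde r_{n-1}\|^2&=\int y_n'(\tilde r_n+\tilde r_{n-1})\\
&=\int\left(r_ny_ny_{n+1}-r_{n-1}y_{n-1}y_n\right)-\int\left(2\bar v_ny_ny_n'+v_n'y_n^2\right).
\end{aligned}$$

The last integrand is $(\bar v_ny_n^2+y_n^3/3)'$, whose integral is zero. Hence $H_n=H_{n-1}$. Since $H_n\to0$, we conclude that $H_0=0$.

Because the chain is stationary in $y_1,y_2,\dots$, we have $\frac d{dt}E(v)=\int\tilde r_0\delta_t$. For admissible pairs this is justified by mollifying in time, as $r_0[v]$ is continuous in $v$. Insert (16), integrate $\tilde r_0y_0'$ by parts, and use (19). The result is

$$\tilde R+4\frac d{dt}E(v)=\|\tilde u+2\tilde r_0\|^2+4H_0=\|\tilde u+2\tilde r_0\|^2. \tag{20}$$

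This is the HJB equation with the square completed.

*3) The closed loop.* The feedback (14) reads $\tilde u=-2\tilde r_0$. For $Z=e^\delta$, the closed loop is

$$Z_t=Z''+2\bar vZ'-2\tilde r_0[\bar v+Z'/Z]\,Z,\qquad Z'=0\ \text{ at } x=0,L.$$

The linear part is self-adjoint in $L^2(\bar r\,dx)$ with form domain $H^1$, so it generates an analytic semigroup on $H^1$. The last term is a smooth map from the open set $\{Z\in H^1:Z>0\}$ to $H^1$. Lemma 6 gives a unique maximal solution on $[0,T_*)$. For $t>0$, it is $C^1$ in $H^1$ and continuous in $H^3$.

By (20), $\int_0^{T_*}\tilde R\le4E(v(0))$. By (18) and (16), $\delta\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$ for every finite $T\le T_*$. If $T_*$ were finite, $\delta$ would have a limit in $H^1$ there and could be continued. Thus the closed loop is global and admissible, and $y_0\to0$.

*4) Optimality.* Consider any admissible pair with $J<\infty$, and let $Y(T)=\int_0^T\tilde R$. By (17), $Y\le C+C(dY/dT)^{1/2}$ for almost all large $T$. An unbounded nondecreasing function satisfying this inequality blows up in finite time. So $Y$ is bounded and $y_0\to0$. Integrating (17) and (20) now gives

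$$J=S(0)+4E(v(0))+\int_0^\infty\|\tilde u+2\tilde r_0\|^2dt.$$

The same identity holds for the closed loop of step 3, and only that pair makes the last term vanish. ∎

### C. Finite chains

For even $N\ge0$, minimize (10) under the constraint $y_n=0$ for $n>N$. This amounts to a boundary value problem for finitely many ordinary differential equations. Denote its minimum by $E_N(v)$ and its first spring force by $r_0^N[v]$.

**Corollary 1.** For even $N$ and every initial state in $H^1$, the feedback $u=2(\mu^2-r_0^N[v])$ has a global solution with $v(t)\to\bar v$ in $L^2$. Its cost satisfies
$$J-J^*\le C\vartheta^{2N}\|v(0)-\bar v\|^2,$$
where $C$ and $\vartheta<1$ depend only on $\mu,L,g,h$.

*Proof.* Each odd spring with $n<N$ joins two free strings, so (13) holds at every critical point. Existence, uniqueness, and smoothness follow as in Proposition 1. The telescoping identity gives $H_0=H_N=-\|\tilde r_N\|^2\le0$. Thus $\tilde R+4\,dE_N/dt\le0$ in closed loop, and step 3 above applies. By (17), $J\le S(0)+4E_N(v(0))$. Finally, truncating the infinite chain changes its energy by at most $C\sum_{n\ge N}\|y_n\|^2$. Now use (11). ∎

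For $N=0$ this controller is explicit: $u=2\mu^2\left(1-LQe^\phi/\int Qe^\phi\right)$.

## V. Determinant representation

### A. Motion of the chain

**Lemma 2.** Put $\xi_n=v_n'+v_n^2-2r_n$ and $q_n=r_n(v_n+v_{n+1})$. Along an optimal trajectory, for $t>0$,

$$\phi_t=\xi_0+2\mu^2,\qquad \partial_tr_n=q_n'=r_n(\xi_n-\xi_{n+1})\ \ (n\ge0),\qquad \partial_tv_n=\xi_n'=q_n-q_{n-1}\ \ (n\ge1). \tag{21}$$

*Proof.* The first equation is the closed loop, so $\partial_tv_0=\xi_0'$. The identities $q_n'=r_n(\xi_n-\xi_{n+1})$ and $\xi_n'=q_n-q_{n-1}$ follow from (9), using $\xi_n=v_n^2-r_n-r_{n-1}$ for $n\ge1$. Each $q_n$ vanishes at both ends, and $q_n\to0$ geometrically. Hence $(\dot v_n,\dot r_n)=(\xi_n',q_n')$ is a square-summable solution of the linearization of (9). By Proposition 1 it is the time derivative of the chain. ∎

The case $M_1=0$ can be settled at once.

**Proposition 2.** Suppose that $h-g=\mu^2L$. Along an optimal trajectory, $\Theta=e^{\phi-2\mu^2t}/r_0$ solves $\Theta_t=\Theta_{xx}$, with $\Theta_x=-g\Theta$ at $0$ and $\Theta_x=-h\Theta$ at $L$. Moreover, $r_0=-(\log\Theta)_{xx}$, so $\Theta$ determines $\phi$ and $u^*$.

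*Proof.* Here $r_1=0$. By (9) and (21), $(\log\Theta)'=v_1$, $v_1'=-r_0$, and $(\log\Theta)_t=\xi_1=v_1'+v_1^2$. ∎

For the rest of this section we assume $h-g\ne\mu^2L$, so that no $r_n$ vanishes. Define

$$\delta_n=\sum_{k\ge n}\log(r_k/\bar r_k),\qquad\text{so that}\quad \delta_n'=y_n. \tag{22}$$

Along an optimal trajectory, (21) and (4) give $\partial_t\delta_n=\xi_n+2\mu^2-\sigma$. In particular, $\phi-\bar\phi-\delta_0$ is constant in both $x$ and $t$.

### B. The representation theorem

For real $w\in L^2$, the *linear chain* is the solution of

$$\begin{aligned}
&\beta_n'=-\bar r_n(\psi_n-\psi_{n+1}),\qquad \beta_n(0)=\beta_n(L)=0,&& n\ge0,\\
&\psi_n'=\beta_{n-1}-\beta_n,&& n\ge1,
\end{aligned} \tag{23}$$

that has $\psi_0'=w$ and tends to zero geometrically in $H^1$. This is the linearization of (9) at the steady chain, with $\dot v_n=\psi_n'$ and $\dot r_n=-\beta_n'$. The additive constants are fixed by $\int p_n(\psi_n-\psi_{n+1})=0$ and by decay. So the linear chain exists and is unique by Proposition 1.

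Let $Pw=\bar r(\psi_0-\psi_1)$. The linearization of the optimal closed loop is

$$\psi_t=\psi_{xx}+2\bar v\psi_x-2P\psi_x,\qquad \psi_x=0\ \text{ at } x=0,L. \tag{24}$$

The quadratic terms of (20) show that (24) is the LQR closed loop for $\psi_t=\psi_{xx}+2\bar v\psi_x+\tilde u$ with running cost $\|\tilde u\|^2+4\int\bar r\psi_x^2$.

Choose smooth square roots $\bar a_n$ of $-\bar r_n$, with period two in $n$. By (8), $\bar a_n'=\bar v_n\bar a_n$, and $\alpha=\bar a_0\bar a_1$ is a nonzero constant. Let $G[w]$ be the symmetric matrix determined by the block Hankel condition $G_{i+2,j}=G_{i,j+2}$ and by

$$G_{nn}=\psi_n,\qquad \bar a_nG_{n,n+1}=\beta_n,\qquad \alpha G_{n-1,n+1}=\gamma_n:=\sum_{k\ge n}(\beta_k'-2\bar v_k\beta_k). \tag{25}$$

It depends linearly on $w$. Its entries are summable, so the Fredholm determinants

$$\tau_n[w](x)=\det\,(I+G[w](x))_{\ge n}$$

are defined. Let $\mathcal D$ be the set of $w\in L^2$ such that $\tau_n[w](x)>0$ for all $n\ge0$ and $x\in[0,L]$.

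**Theorem 2.** Suppose that $h-g\ne\mu^2L$.

(a) The map $w\mapsto\bar v+\partial_x\log(\tau_0[w]/\tau_1[w])$ is a homeomorphism from $\mathcal D$ onto $L^2$. Denote its inverse by $\mathcal T$.

(b) Along every optimal trajectory, $\mathcal Tv(t)=\psi_x(\cdot,t)$, where $\psi\in C([0,\infty);H^1)$ solves the linear equation (24). With $\tau_n=\tau_n[\psi_x(\cdot,t)]$,

$$\phi^*=\bar\phi+\log\frac{\tau_0}{\tau_1}+\text{const},\qquad u^*=\bar u+2\,\partial_x^2\log\tau_1. \tag{26}$$

The proof constructs $\mathcal Tv$ from the chain of $v$ by solving linear equations.

### C. Two matrix lemmas

Given a chain, put $a_n=\bar a_ne^{(\delta_n-\delta_{n+1})/2}$, so that $a_n^2=-r_n$. Let $A$ be the symmetric tridiagonal matrix with $A_{nn}=v_n$ and $A_{n,n+1}=a_n$. Let $B$ be the upper triangular matrix with $B+B^\top=A$. Define $\bar A$ and $\bar B$ in the same way from the steady chain. Apart from its $(0,0)$ entry, $\bar A^2$ has a constant main diagonal, entries $\alpha$ at distance two from it, and no others.

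We write $X\approx Y$ if two matrices agree outside row $0$. This relation is preserved by differentiation, by right multiplication, and by left multiplication by upper triangular matrices. The differential equations in (9) are equivalent to the Lax equation

$$A'\approx[A,B]. \tag{27}$$

We call $X$ *decaying* if $\|X_{ij}\|_{H^1}\le C\vartheta^{i+j}$ for some $C$ and $\vartheta<1$.

**Lemma 3.** Let $G$ be symmetric and decaying, with real diagonal. Then $G=G[w]$ with $w=G_{00}'$ if and only if every $G_{n,n+1}$ vanishes at $x=0,L$ and

$$G_{ij}'=[G,\bar B]_{ij}=\bar a_{j-1}G_{i,j-1}-\bar a_iG_{i+1,j}+\tfrac12(\bar v_j-\bar v_i)G_{ij},\qquad i\ge0,\ j\ge1. \tag{28}$$

*Proof.* Suppose that (28) holds. Subtracting its transpose gives $[G,\bar A]_{ij}=0$ for $i,j\ge1$. Hence $[G,\bar A^2]_{ij}=0$ for $i,j\ge2$. This says that $G_{i,j+2}-G_{i+2,j}$ is unchanged when both indices increase by two. By decay it is zero, so $G$ is block Hankel.

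For a symmetric block Hankel matrix, define $\psi_n,\beta_n,\gamma_n$ from its entries as in (25). The coefficients in (28) have period two. So (28) reduces to its entries $(n,n)$, $(n,n+1)$, $(n+1,n)$, and $(n-1,n+1)$. The first two are the differential equations in (23). The other two are, for $n\ge1$,

$$\gamma_n-\gamma_{n+1}=\beta_n'-2\bar v_n\beta_n,\qquad \gamma_n'=\bar r_{n-1}\beta_n-\bar r_n\beta_{n-1}.$$

The third is the series for $\gamma_n$ in (25). The fourth follows from the first three. Indeed, both of its sides tend to zero, and for each side the value at $n$ minus the value at $n+1$ equals $2\bar r_{n-1}\beta_n-\bar r_n(\beta_{n-1}+\beta_{n+1})$. ∎

**Lemma 4.** Consider any chain.

(i) Fix $x$. Suppose that $X$ has finitely many nonzero subdiagonals, that each of its diagonals tends to zero, and that $AX=X\bar A$ in rows $>m$. Then $X$ vanishes in rows $\ge m$. The same conclusion holds if instead $A^2X=X\bar A^2$ in rows $>m+1$.

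(ii) There is a unique upper triangular $U$ such that $U-I$ is decaying and $AU\approx U\bar A$. Its diagonal is $U_{nn}=e^{-\delta_n/2}$. Its inverse $W$ is upper triangular, and $W-I$ is decaying.

*Proof.* (i) Let $d$ be the lowest diagonal with a nonzero entry $X_{n,n+d}$ in a row $n\ge m$. Entry $(n+1,n+d)$ of the equation is

$$a_nX_{n,n+d}=\bar a_{n+d}X_{n+1,n+1+d}. \tag{29}$$

Iterating gives $X_{n+2k,n+2k+d}\to e^{\delta_n/2}X_{n,n+d}\ne0$, a contradiction. For the squared equation, entry $(n+2,n+d)$ gives two steps of (29) at once, with the same result.

(ii) The matrix $\Pi=\alpha^{-1}(A^2-\bar A^2)$ has five diagonals. For large $i$, its row $i$ is $O(\vartheta^{2i})$ in $H^1$ for some $\vartheta<1$. For upper triangular $U$ and $i\ge2$, the equation $A^2U=U\bar A^2$ reads

$$U_{i-2,j}+U_{i+2,j}-U_{i,j-2}-U_{i,j+2}=-(\Pi U)_{ij}.$$

Here entries with a negative index are zero. With $U=I+X$, this equation holds in rows $\ge m+2$ provided that

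$$X_{ij}=-\sum_{k,l\ge0}(\Pi+\Pi X)_{i+2+2k+2l,\ j+2k-2l},\qquad i\ge m. \tag{30}$$

If $X$ is upper triangular, only terms with $4l\le j-i$ occur, so the right side is upper triangular too. Use the norm $\sup\vartheta^{-i-j}\|X_{ij}\|_{H^1}$. The contribution of $\Pi$ has finite norm, since at most two values of $l$ occur. The contribution of $\Pi X$ is a linear map of norm $O(\vartheta^{2m})$. Thus (30) has a decaying solution for large $m$.

The decaying matrix $AU-U\bar A$ satisfies the squared equation in rows $>m+2$. By (i) it vanishes in rows $>m$. Rows $m,\dots,1$ of $AU=U\bar A$ then define rows $m-1,\dots,0$ of $U$, preserving triangularity and decay. Uniqueness follows from (i), and the diagonal follows from (29) with $d=0$. The inverse is given by a Neumann series in the distant rows and by back substitution in the others. ∎

**Remark 2.** This construction uses only that the entries of $A-\bar A$ outside row $0$ decay geometrically in a Banach algebra in which each $a_n$ is invertible. We may therefore use the algebra $C(\mathcal K;H^1)$ for a compact set $\mathcal K$ of states. Hence $U$ and $W$ depend continuously on $v$. Along an optimal trajectory, Lemma 2 also allows the algebra $C^1([0,L]\times[t_1,t_2])$ with $t_1>0$.

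### D. Proof of Theorem 2

*1) The direct transform.* Given $v\in L^2$, take $U$ and $W$ from Lemma 4 and define

$$I+G=WW^\top,\qquad \mathcal Tv=G_{00}'. \tag{31}$$

We check the conditions of Lemma 3. The matrix $G$ is symmetric and decaying. Complex conjugation acts on $A$ and $\bar A$ as conjugation by one diagonal matrix of signs. By uniqueness it acts in the same way on $U$ and $G$, so the diagonal of $G$ is real.

Let $X=U'+BU-U\bar B$. Differentiating $AU\approx U\bar A$ and using (27) gives

$$AX-X\bar A\approx\left([A,B]-A'\right)U-U\left([\bar A,\bar B]-\bar A'\right)\approx0.$$

The matrix $X$ is upper triangular, and its diagonals tend to zero for almost every $x$. Hence $X=0$ by Lemma 4(i). Equivalently, $W'=WB-\bar BW$, and so

$$G'=WAW^\top-\bar B(I+G)-(I+G)\bar B^\top. \tag{32}$$

Transposing $WA\approx\bar AW$ shows that $AW^\top=W^\top\bar A$ outside column $0$. Substitution into (32) gives (28).

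At an endpoint, $v_n=\bar v_n$ for $n\ge1$. We show by induction that the odd diagonals of $U$ vanish there. Let $d$ be odd, and suppose that diagonal $d-2$ vanishes. In entry $(n+1,n+d)$ of $AU=U\bar A$, the terms from diagonal $d-1$ cancel because $v_{n+1}=\bar v_{n+d}$. What remains is (29), which forces diagonal $d$ to vanish. The odd diagonals of $W$ and $G$ then vanish as well. By Lemma 3, $G=G[\mathcal Tv]$.

Triangularity gives $(I+G)_{\ge n}=W_{\ge n}W_{\ge n}^\top$. Therefore

$$\tau_n=\prod_{k\ge n}W_{kk}^2=\exp\sum_{k\ge n}\delta_k>0. \tag{33}$$

Thus $\mathcal Tv\in\mathcal D$ and $v=\bar v+\partial_x\log(\tau_0/\tau_1)$. Also $(\log\tau_1)''=\sum_{n\ge1}y_n'=-\tilde r_0$. Together with (14) and the observation after (22), this proves (26) with $\tau_n=\tau_n[\mathcal Tv(t)]$.

*2) The range.* Let $w\in\mathcal D$ and $G=G[w]$. Define $\delta_n=\log(\tau_n/\tau_{n+1})$, and define an upper triangular matrix by

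$$U_{nj}=e^{\delta_n/2}\left[\left((I+G)_{\ge n}\right)^{-1}\right]_{nj},\qquad j\ge n.$$

Cramer's rule gives $U_{nn}=e^{-\delta_n/2}$. The matrix $U-I$ is decaying, by a Neumann series for large $n$ and a Schur complement for the other rows. By construction, $U(I+G)U^\top$ is lower triangular with unit diagonal. It is also symmetric, so it equals $I$. Hence $I+G=WW^\top$ with $W=U^{-1}$.

Now define $B=U\bar BW-U'W$, which is upper triangular, and put $A=B+B^\top$. Then $W'=WB-\bar BW$, so (32) holds. Comparison with (28) gives $AW^\top=W^\top\bar A$ outside column $0$. That is,

$$A\approx U\bar AW. \tag{34}$$

The right side vanishes below the first subdiagonal, and $A$ is symmetric. So $A$ is tridiagonal, with entries

$$v_n=2B_{nn}=\bar v_n+\delta_n',\qquad a_n=\bar a_ne^{(\delta_n-\delta_{n+1})/2}.$$

Differentiating (34) gives (27). Thus $v_n$ and $r_n=-a_n^2$ satisfy the differential equations in (9).

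At the endpoints, the odd diagonals of $G$, and hence of $U$ and $W$, vanish. There (34) gives $v_n=\bar v_n$ for $n\ge1$. Integrating $v_n'=r_n-r_{n-1}$ shows that $\int r_n-M_n$ is independent of $n$. It tends to zero, so it vanishes.

We have obtained a chain, and $U$ is its matrix from Lemma 4. Hence $w=\mathcal Tv_0$. The map $\mathcal T$ is continuous by Remark 2, and its inverse is continuous by its explicit formula. This proves (a).

*3) Evolution in time.* Along an optimal trajectory, let $D$ be the upper triangular matrix with $D+D^\top=A^2$, and define $\bar D$ likewise. The matrix $[A,D]$ is symmetric and vanishes below the first subdiagonal. For $n\ge1$,

$$[A,D]_{nn}=q_n-q_{n-1},\qquad [A,D]_{n+1,n}=\tfrac12a_n(\xi_n-\xi_{n+1}).$$

By Lemma 2, $A_t=[A,D]$ in all sufficiently distant rows. Similarly $[\bar A,\bar D]=0$ there.

Repeat the argument of step 1 with $\partial_t,D,\bar D$ in place of $\partial_x,B,\bar B$, using $WA^2=\bar A^2W$ in rows $\ge2$. For large $i$ and $j$ it gives

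$$\partial_tG_{ij}=[G,\bar D]_{ij}=\alpha\left(G_{i,j-2}-G_{i+2,j}\right).$$

By (23) and (25), its entries $(n,n)$ and $(n,n+1)$ are

$$\partial_t\psi_n=\chi_n:=\psi_n''+2\bar v_n\psi_n'+2\beta_n',\qquad \partial_t\beta_n=b_n:=-\bar r_n(\psi_n'+\psi_{n+1}'). \tag{35}$$

It remains to descend from large $n$ to $n=0$. Direct differentiation, using (8) and (23), gives

$$b_n'=-\bar r_n(\chi_n-\chi_{n+1})\ \ (n\ge0),\qquad \chi_n'=b_{n-1}-b_n\ \ (n\ge1)$$

in the sense of distributions. So the differences $(\partial_t\psi_n-\chi_n,\ \partial_t\beta_n-b_n)$ satisfy the differential equations in (23). Since no $\bar r_n$ vanishes, those equations determine level $n-1$ from level $n$. Hence (35) holds for all $n\ge0$.

At $n=0$, the first equation in (35) is the PDE in (24) for $\psi=\psi_0$. At the endpoints, $\beta_0=0$ and $\psi_1'=0$, so the second equation gives $\psi_0'=0$. Continuity at $t=0$ follows from Remark 2. This proves (b). ∎

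## VI. Explicit solutions for zero boundary data

Let $g=h=0$. For $m\ge1$, put $k_m=\pi m/L$ and, following (6),

$$z_m=\frac{\sqrt{k_m^2+4\mu^2}-k_m}{2\mu},\qquad \omega_m=k_m\sqrt{k_m^2+4\mu^2}.$$

### A. Series representation

**Corollary 2.** For $g=h=0$, the optimal pairs are exactly

$$\phi^*=\log\frac{\tau_0}{\tau_1}+\text{const},\qquad u^*=2\,\partial_x^2\log\tau_1,\qquad \tau_n=\det\left(I+(F_{i+j})_{i,j\ge n}\right), \tag{36}$$

where

$$F_s(x,t)=\frac12\sum_{m\ge1}c_me^{-\omega_mt}z_m^s\left(e^{\mathbf ik_mx}+(-1)^se^{-\mathbf ik_mx}\right). \tag{37}$$

Here $(c_m)$ ranges over the real sequences such that $\sum k_m^2c_m^2<\infty$ and all $\tau_n(\cdot,0)$ are positive on $[0,L]$. Each initial state $v(0)\in L^2$ corresponds to exactly one such sequence.

*Proof.* Take $\bar a_n=\mathbf i\mu$. For $\psi_0=\cos k_mx$, the solution of (23) is

$$\psi_n=z_m^{2n}\cos k_mx,\qquad \beta_n=-\mu z_m^{2n+1}\sin k_mx.$$

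Thus $\gamma_n=-\mu^2\psi_n=\alpha\psi_n$, and (25) gives a Hankel matrix with the entries in (37). Under (24), this mode decays at the rate $k_m^2+2\mu^2(1-z_m^2)=\omega_m$. The result follows from the linearity of $G[w]$ and Theorem 2. ∎

The numbers $c_m$ are nonlinear Fourier coefficients of the state. Under optimal control they evolve independently, at exactly the rates found in Section III.

**Example 2.** Keep one mode $(k,z,\omega)$ with coefficient $c=(1-z^2)b_0$, and put $b=b_0e^{-\omega t}$. The Hankel matrix has rank two, and

$$\tau_n=1+bz^{2n}\cos kx+\frac{b^2z^{4n+2}}{(1+z^2)^2}.$$

Its minimum over $x$ is

$$\left(1-\frac{|b|z^{2n}}{1+z^2}\right)\left(1-\frac{|b|z^{2n+2}}{1+z^2}\right).$$

So (36) is an elementary optimal pair whenever $|b_0|<1+z^2$. As $|b_0|$ approaches this bound, the oscillation of $\phi^*(\cdot,0)$ tends to infinity.

### B. A mean field game

The same determinants describe diffusing agents who choose their speed at quadratic cost and pay in proportion to the local density. Their value $V$ and density $\varrho$ satisfy the system studied in [12], [13], here posed on an interval:

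$$-V_t-V_{xx}+V_x^2=2(\varrho-\mu^2),\qquad \varrho_t-\varrho_{xx}-2(\varrho V_x)_x=0,\qquad V_x=\varrho_x=0\ \text{ at } x=0,L. \tag{38}$$

**Corollary 3.** Let $\varrho_0\in H^1$ be strictly positive with mean $\mu^2$. There is a sequence $(c_m)$ as in Corollary 2 such that

$$\varrho=\mu^2-\partial_x^2\log\tau_1,\qquad V=\log(\tau_1/\tau_2)$$

solves (38) with $\varrho(\cdot,0)=\varrho_0$. It is the only such solution that has $\varrho\ge0$, is classical for $t>0$ and continuous for $t\ge0$, and satisfies $(\varrho,V)\to(\mu^2,0)$ uniformly as $t\to\infty$.

*Proof.* In (10), replace the spring term with $n=0$ by $-\int(\varrho_0-\mu^2)s$, where $s'=y_1$. The resulting functional is continuous, convex, and coercive. Its minimizer satisfies (9) for $n\ge1$ with $r_0=\varrho_0$. Setting $v_0=v_1+\varrho_0'/\varrho_0$ completes it to a chain.

Let this chain evolve under (14), and put $\varrho=r_0$ and $V=\delta_1$. By (9), (21), and (22),

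$$\varrho_t=(r_0'+2r_0v_1)',\qquad V_t=\xi_1+2\mu^2=-v_1'+v_1^2-2(r_0-\mu^2).$$

Since $V_x=v_1$, these are the equations in (38). The boundary conditions hold because $v_0=v_1=0$ at the ends for $t>0$. The formulas follow from (33), and the limit follows from Theorem 1 and (11).

Uniqueness is the Lasry–Lions argument [19]. For a second solution $(\hat\varrho,\hat V)$,

$$-\frac d{dt}\int(V-\hat V)(\varrho-\hat\varrho)=\int(\varrho+\hat\varrho)(V_x-\hat V_x)^2+2\|\varrho-\hat\varrho\|^2.$$

The differentiated integral vanishes at $t=0$ and at infinity. Hence $\hat\varrho=\varrho>0$ and $\hat V_x=V_x$. The first equation in (38) and the limit at infinity then give $\hat V=V$. ∎

## VII. Conclusions

We solved the infinite-horizon quadratic regulator for the Burgers equation with fully distributed flux control and constant Dirichlet data. A static Toda chain gives the value function and the optimal feedback for every initial state. A determinant formula conjugates the optimal closed loop to its own linearization, except when $h-g=\mu^2L$, where the closed loop reduces to the heat equation.

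Evaluating the feedback, or the coefficients $c_m$ of a general initial state, still requires solving the static chain. Corollary 1 bounds the cost of replacing it by a finite chain in the feedback. Time-varying boundary data, which [3] allows in the linear setting, are not covered here. Finite horizons and localized actuation also remain open.

## Appendix

The proofs use the following two published results.

**Lemma 5** (Onofri's inequality [20]). For $s\in H^1(0,1)$,

$$\log\int_0^1e^s\,d\zeta-\int_0^1s\,d\zeta\le\frac14\int_0^1\zeta(1-\zeta)\,s_\zeta^2\,d\zeta.$$

This is the inequality $\log\int e^s\le\int s+\frac14\int|\nabla s|^2$ on the unit sphere with normalized area, applied to functions of the height $2\zeta-1$.

**Lemma 6** ([21, Ch. 3]). Let $\mathcal A$ generate an analytic semigroup on a Banach space $\mathcal X$. Let $f$ be locally Lipschitz from an open set $\mathcal O\subset\mathcal X$ to $\mathcal X$. For each initial value in $\mathcal O$, the equation $Z_t=\mathcal AZ+f(Z)$ has a unique maximal mild solution $Z\in C([0,T_*);\mathcal O)$. On $(0,T_*)$, this solution is continuously differentiable in $\mathcal X$ and continuous in the domain of $\mathcal A$.
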